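\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Distributed Mirror Descent with Integral Feedback:\\
A Short Convergence Proof by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a network of agents that minimizes a strongly convex sum of
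convex local costs by continuous-time mirror descent with integral feedback.
Sun and Shahrampour showed that every agent converges to the minimizer. Their
proof uses an equilibrium analysis, a change of coordinates through the square
root of the Laplacian, and LaSalle's invariance principle. We prove the same
theorem, under the same assumptions, without these three steps. Completing a
square shows that the Bregman distance to the minimizer never grows faster than
half the initial energy, and convergence follows in a few lines. The argument
needs no invariance principle, no uniform continuity, and no compactness of the
dual trajectory.
\end{abstract}

\section{Introduction}
Mirror descent (MD) \cite{NY} takes gradient steps in a dual space and returns
to the primal space through a map adapted to the geometry of the problem. In
continuous time it becomes an ordinary differential equation (ODE), along which
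the Bregman distance to a minimizer decreases \cite{KBB}.

When the objective is shared among the agents of a network, the agents must also
be brought to agreement. Sun and Shahrampour \cite{SS} achieve this by feeding
back the disagreement between neighbors together with its integral. Their main
theorem states that all agents converge to the global minimizer. The difficulty
is that the Bregman distance $D$ is no longer monotone, because it exchanges
energy with the integrator. The total energy $V$ is monotone, but its rate of
decrease does not involve the integrator. In \cite{SS} this is resolved by
applying LaSalle's principle to the full state.

In this note, we observe that the consensus term limits how fast energy can
return from the integrator:
\[
\dot D\le \tfrac12 V .
\]
The constant is the same for all graphs, costs and mirror maps. Thus $D$ can be
large at a given time only if it was large during a preceding interval of fixed
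length. Each such interval consumes a fixed amount of a finite supply of energy,
so $D$ tends to zero. The complete proof consists of Lemma~\ref{lem} and the two
paragraphs that prove Theorem~\ref{thm}.

\subsection{Related Literature}

{\bf I) Distributed MD with Integral Feedback:} Integral feedback is well
established for distributed gradient flows (see, e.g., \cite{KCM}). The closest
work to this note is \cite{SS}. The theorem is due to its authors, and our
energy $V$ is their Lyapunov function written in another variable. The formula
for $\dot V$ and the reason for its sign also come from \cite{SS}. Yu and
A\c{c}{\i}kme\c{s}e \cite{YA} had obtained a weighted form of the dynamics and of
the energy from a circuit model, and proved rates for averaged iterates of a
discretization. The sequel \cite{SS2} quotes the theorem of \cite{SS} and adds a
local exponential rate under more smoothness. Related dynamics are analyzed in
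\cite{CLXH}, through an invariance principle after adding a damping term that
keeps the dual variables bounded, and in \cite{BKPP}, for twice differentiable
data.

{\bf II) Convergence without Invariance Principles:} The usual substitute for
LaSalle's principle is Barb\u{a}lat's lemma, which calls for uniform continuity
in time. For MD, one obtains this by bounding the dual velocity and using a
Lipschitz mirror map, as in the centralized analysis of \cite[Prop.~3.5]{MS}. It
is known that a one-sided bound on the derivative of a second function can serve
instead. This idea appears in Salvadori's method of two auxiliary functions (see
\cite{RHL}) and in the work of Karafyllis and Chaillet
\cite[Lemma~3, Theorem~2 and Example~1]{KC}. Our final step is an instance of
it, which we prove directly. Our contribution is the estimate $\dot D\le V/2$
for these dynamics, which we have not seen elsewhere, and the short proof that
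results.

\subsection{Paper Organization}
Section~\ref{sec:form} gives the assumptions and the algorithm.
Section~\ref{sec:main} contains the proof. Section~\ref{sec:ext}, on which the
proof does not depend, records two by-products and an example.
Section~\ref{sec:conc} offers closing remarks.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||l|}
\hline
$[n]$ & the index set $\{1,\ldots,n\}$\\ \hline
$\langle\cdot,\cdot\rangle$, $\norm{\cdot}$ & Euclidean inner product and norm\\ \hline
$\1_n$, $I_d$ & all-ones vector, identity matrix\\ \hline
$[x]_j$ & coordinate $j$ of $x$\\ \hline
$\col\{v_i\}$ & column with blocks $v_1,\ldots,v_n$\\ \hline
$\otimes$ & Kronecker product\\ \hline
\end{tabular}
\end{center}

\subsection{Network Setting}
The agents are the vertices of a graph $\Gc=([n],\Ec)$ with Laplacian $\Lc$, and
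we put $\Lb\triangleq\Lc\otimes I_d$.

\begin{assumption}\label{a:graph}
$\Gc$ is a connected undirected graph.
\end{assumption}

For $\xb=\col\{x_i\}$ we have
$\xb^\top\Lb\xb=\sum_{\{i,j\}\in\Ec}\norm{x_i-x_j}^2$. So the symmetric matrix
$\Lb$ is positive semi-definite, and its kernel consists of the consensus vectors
$\1_n\otimes a$. Its range is the orthogonal complement of the kernel, namely the
vectors whose blocks add up to zero.

\subsection{Distributed Optimization Problem}
Agent $i$ holds a cost $f_i:\R^d\to\R$, and the network seeks to minimize
$F\triangleq\sum_{i=1}^n f_i$ over $\R^d$.

\begin{assumption}\label{a:local}
Every $f_i$ is differentiable and convex.
\end{assumption}

\begin{assumption}\label{a:global}
The sum $F$ is strongly convex, with minimizer $x^\star$.
\end{assumption}

We write $\xb^\star\triangleq\1_n\otimes x^\star$ and
$\nabla f(\xb)\triangleq\col\{\nabla f_i(x_i)\}$. Recall that a differentiable
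convex function on $\R^d$ has a continuous gradient \cite[Cor.~25.5.1]{R}.

\subsection{Mirror Map}
The geometry is set by a generating function $\phi:\R^d\to\R$.

\begin{assumption}\label{a:phi}
$\phi$ is differentiable (hence closed) and strongly convex with modulus
$\mu_\phi>0$.
\end{assumption}

Its Bregman divergence therefore satisfies
\begin{equation}\label{eq:breg}
\begin{aligned}
\Dc_\phi(p,x)&\triangleq\phi(p)-\phi(x)-\langle\nabla\phi(x),p-x\rangle\\
&\ge\tfrac{\mu_\phi}{2}\norm{p-x}^2 .
\end{aligned}
\end{equation}
The conjugate $\phi^\star(z)\triangleq\sup_x\{\langle x,z\rangle-\phi(x)\}$ is
finite, convex and differentiable on $\R^d$. If $x=\nabla\phi^\star(z)$, then
$z=\nabla\phi(x)$ and $\phi(x)+\phi^\star(z)=\langle x,z\rangle$
\cite[Thms.~23.5 and 26.3]{R}, so that
\begin{equation}\label{eq:fenchel}
\Dc_\phi(x^\star,x)=\phi(x^\star)+\phi^\star(z)-\langle x^\star,z\rangle .
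\end{equation}

\subsection{Distributed Mirror Descent with Integral Feedback}
With $\zb=\col\{z_i\}$ and $x_i=\nabla\phi^\star(z_i)$, the algorithm of
\cite{SS} is
\begin{equation}\label{eq:ode}
\dot\zb=-\nabla f(\xb)-\Lb\xb-\yb,\qquad
\yb(t)=\Lb\!\int_0^t\!\xb(\tau)\,d\tau ,
\end{equation}
where $\zb(0)$ is arbitrary. This is an ODE in $(\zb,\yb)$ with a continuous
right-hand side. By Peano's existence and extension theorems, it has a solution,
and every solution continues until $(\zb,\yb)$ becomes unbounded
\cite[Ch.~II]{H}. Below, a solution means any maximally continued one.
Uniqueness is not needed.

\section{Main Results}\label{sec:main}
Section~\ref{sec:diss} derives two differential relations from one computation,
and Section~\ref{sec:conv} deduces convergence from them.

\subsection{Dissipation Analysis}\label{sec:diss}
Define two continuous functions on $\R^{nd}$,
\begin{align*}
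D(\xb)&\triangleq\textstyle\sum_{i=1}^n\Dc_\phi(x^\star,x_i),\\
W(\xb)&\triangleq\langle\xb-\xb^\star,\nabla f(\xb)-\nabla f(\xb^\star)\rangle
+\xb^\top\Lb\xb .
\end{align*}
The blocks of $\nabla f(\xb^\star)$ add up to $\nabla F(x^\star)=0$, so
$\nabla f(\xb^\star)=\Lb\cb$ for some $\cb$. Given a solution of \eqref{eq:ode},
set
\[
\ub(t)\triangleq\cb+\int_0^t\xb(\tau)\,d\tau,\qquad
V\triangleq D(\xb)+\tfrac12\ub^\top\Lb\ub .
\]

\begin{lemma}\label{lem}
Under Assumptions \ref{a:graph}--\ref{a:phi}, $W(\xb)>0$ for all
$\xb\ne\xb^\star$, and along every solution of \eqref{eq:ode},
\begin{equation}\label{eq:two}
\dot V=-W,\qquad \dot D\le\tfrac12V .
\end{equation}
\end{lemma}

\begin{proof}
Both terms of $W$ are non-negative, the first by convexity of the $f_i$. The
second vanishes only if $\xb=\1_n\otimes a$. The first is then
$\langle a-x^\star,\nabla F(a)-\nabla F(x^\star)\rangle$, which is positive for
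$a\ne x^\star$ by Assumption~\ref{a:global}.

By \eqref{eq:fenchel} and the chain rule,
$\dot D=\langle\xb-\xb^\star,\dot\zb\rangle$. Since
$\yb=\Lb\ub-\nabla f(\xb^\star)$ and $\Lb\xb^\star=0$, substituting
\eqref{eq:ode} gives
\[
\dot D=-W-\xb^\top\Lb\ub .
\]
As $\xb^\top\Lb\ub$ is the derivative of $\frac12\ub^\top\Lb\ub$, we get
$\dot V=-W$. As $W\ge\xb^\top\Lb\xb$, we also get
\[
\dot D\le\tfrac14\ub^\top\Lb\ub
-\big(\xb+\tfrac12\ub\big)^{\!\top}\Lb\big(\xb+\tfrac12\ub\big)\le\tfrac12V,
\]
which is the remaining claim.
\end{proof}

\subsection{Global Asymptotic Convergence}\label{sec:conv}
We can now prove the main theorem of \cite{SS}.

\begin{theorem}\label{thm}
Let Assumptions \ref{a:graph}--\ref{a:phi} hold. For every $\zb(0)$, each
solution of \eqref{eq:ode} exists for all $t\ge0$ and satisfies
$x_i(t)\to x^\star$ as $t\to\infty$, for all $i\in[n]$.
\end{theorem}

\begin{proof}
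By Lemma~\ref{lem}, $V$ is non-increasing, so $0\le D\le V\le V(0)$ and $\xb$ is
bounded by \eqref{eq:breg}. Then \eqref{eq:ode} shows that $\yb$ and $\zb$ are
bounded on bounded time intervals. Hence the solution exists for all $t\ge0$, and
$V(t)$ has a finite limit.

Fix $\varepsilon>0$. The set $K=\{\xb:\varepsilon\le D(\xb)\le V(0)\}$ is compact
and omits $\xb^\star$, so $W\ge\delta$ on $K$ for some $\delta>0$. For all large
$t$,
\[
\int_{t-\varepsilon}^{t}W(\xb(s))\,ds=V(t-\varepsilon)-V(t)<\varepsilon\delta .
\]
Thus $\xb(s)\notin K$, that is, $D(\xb(s))<\varepsilon$, for some
$s\in[t-\varepsilon,t]$. Since $\dot D\le V(0)/2$, it follows that
\[
D(\xb(t))\le\varepsilon+\tfrac12\varepsilon V(0)\quad\text{for all large }t .
\]
As $\varepsilon$ was arbitrary, $D(\xb(t))\to0$, and \eqref{eq:breg} yields
$\xb(t)\to\xb^\star$.
\end{proof}

Let us note what has been removed. Of the equilibrium lemma, the shifted system
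and the spectral square root in \cite{SS}, only the choice of $\cb$ remains.
LaSalle's principle is gone, along with the theory of limit sets behind it. A
complete application of that principle would also have to check that the dual
trajectory is precompact, and to address uniqueness of solutions, since
$\nabla f$ is merely continuous.

Barb\u{a}lat's lemma would not give the same saving. The standard way to apply it
is to bound $\yb$, $\nabla f(\xb)$ and $\dot\zb$ uniformly in time, pass to $\xb$
through the Lipschitz continuity of $\nabla\phi^\star$, and deduce that
$W(\xb(t))$ is uniformly continuous. The last display in the proof of
Lemma~\ref{lem} replaces this whole chain.

\section{Extensions and an Example}\label{sec:ext}

\subsection{The Remaining Variables}
Convergence to the equilibrium identified in \cite{SS} is now a consequence of
Theorem~\ref{thm}. First, $z_i=\nabla\phi(x_i)\to\nabla\phi(x^\star)$.
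Integrating \eqref{eq:ode} over $[t,t+1]$ then gives
$\int_t^{t+1}\yb(\tau)\,d\tau\to-\nabla f(\xb^\star)$. Since
$\dot\yb=\Lb\xb\to0$, we conclude that $\yb(t)\to-\nabla f(\xb^\star)$.

\subsection{Generating Functions with Restricted Domain}
The experiments in \cite{SS} use the negative entropy, which is neither finite on
$\R^d$ nor strongly convex on the whole orthant. Our proof covers this choice
too. Let $H(z)\ge0$ denote the right-hand side of \eqref{eq:fenchel}, and replace
Assumption~\ref{a:phi} by the following conditions:
\begin{enumerate}
\item[(a)] $\phi^\star$ is finite and differentiable on $\R^d$;
\item[(b)] $\nabla\phi^\star$ is bounded on each sublevel set of $H$;
\item[(c)] for every sequence $z^{(k)}$, $H(z^{(k)})\to0$ if and only if
$\nabla\phi^\star(z^{(k)})\to x^\star$.
\end{enumerate}
In the terminology of \cite{MS}, $H$ is the Fenchel coupling and (c) is a
reciprocity condition. Put $D=\sum_iH(z_i)$, and let $K$ be the closure of the
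set of points $\xb(t)$ at times when $D\ge\varepsilon$. This set is compact by
(b) and omits $\xb^\star$ by (c). The proofs of Lemma~\ref{lem} and
Theorem~\ref{thm} then apply, with (b) and (c) in place of \eqref{eq:breg}.

{\bf -- Interior Minimizer:} Let $\phi:\R^d\to\R\cup\{+\infty\}$ be closed and
$\mu_\phi$-strongly convex, with $x^\star$ in the interior of its domain. Then
(a) holds, $z$ is a subgradient of $\phi$ at $x=\nabla\phi^\star(z)$, and
\[
H(z)=\phi(x^\star)-\phi(x)-\langle z,x^\star-x\rangle
\ge\tfrac{\mu_\phi}{2}\norm{x-x^\star}^2 .
\]
This gives (b) and one direction of (c). The other direction holds because, near
$x^\star$, the function $\phi$ is continuous and has bounded subgradients
\cite[Thm.~24.7]{R}.

{\bf -- Negative Entropy:} For $\phi(x)=\sum_j[x]_j\log[x]_j$, we have
$\phi^\star(z)=\sum_je^{[z]_j-1}$, so (a) holds and $[x]_j=e^{[z]_j-1}>0$.
Convergence is therefore possible only if $x^\star$ has non-negative coordinates.
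In that case, with $0\log0=0$,
\[
H(z)=\sum_{j=1}^d\Big([x^\star]_j\log\frac{[x^\star]_j}{[x]_j}
-[x^\star]_j+[x]_j\Big).
\]
As a function of $[x]_j$, the $j$-th term tends to zero at $[x^\star]_j$,
increases strictly as $[x]_j$ moves away from $[x^\star]_j$, and tends to
infinity with $[x]_j$. So (b) and (c) hold, and all agents converge to $x^\star$,
even if it lies on the boundary of the orthant.

\subsection{Example}
Take the negative entropy with $d=1$, $f_i(x)=x^2/2$ and $z_i(0)=1$ for all $i$.
Then \eqref{eq:ode} is solved by $\yb=0$ and
\[
x_i(t)=\frac1{1+t},\qquad z_i(t)=1-\log(1+t).
\]
The agents converge to $x^\star=0$, as shown above, although the trajectory
$(\zb,\yb)$ has no limit point. So our argument does not rely, even implicitly,
on the compactness that LaSalle's principle needs in these variables.

\section{Conclusion}\label{sec:conc}
We gave an elementary proof of the theorem of Sun and Shahrampour on distributed
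mirror descent with integral feedback. One differentiation of the Bregman
distance yields both $\dot V=-W$ and $\dot D\le V/2$, and together these force
$D$ to zero. Like the original proof, ours gives no rate. A natural next question
is whether a discrete counterpart of the one-sided bound simplifies the analysis
of the constant step-size algorithm.

\end{document}
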